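\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\ksd}{KSD}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Kernel Stein Discrepancy on Lie Groups:\\ Sharp Characterization Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel Stein discrepancy (KSD) compares a probability measure with a model whose normalizing constant is unknown. Qu, Fan and Vemuri proved that their KSD on a Lie group distinguishes two locally Lipschitz densities when the difference of their scores is integrable. We extend this characterization to measures with no regularity at all, on every connected Lie group. For right-invariant universal kernels and for restrictions of Euclidean kernels, it holds whenever the usual closed form of the KSD applies. For left-invariant universal kernels we also require a first moment of the adjoint representation, and we prove that this moment is optimal on every non-compact simple Lie group with finite center. For instance, the density proportional to $\exp(-\|X\|_F^\beta)$ on $\SL(N,\R)$ is characterized by all such kernels exactly when $\beta\ge N$. We also determine which sets of left-invariant fields suffice, and show that on a compact group KSD convergence is equivalent to weak convergence exactly when the score is continuous almost everywhere.
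\end{abstract}

\section{Introduction (Motivation and Literature Review)}

Statistical models for rotations, rigid motions and linear deformations live on Lie groups, and their normalizing constants can rarely be computed. The kernel Stein discrepancy \cite{CSG,LLJ,OGC} avoids these constants, because it uses the model $P$ only through its score. It is a sound loss function only if it has the \emph{characterization property}
\begin{equation}\label{char}
\ksd(P,Q)=0\iff Q=P .
\end{equation}
The measure $Q$ is the unknown law of the data, or a limit of approximate samples. One therefore wants (\ref{char}) under as few assumptions on $Q$ as possible.

Qu, Fan and Vemuri \cite{QFV} constructed a KSD on Lie groups and proved (\ref{char}) when $Q$ has a locally Lipschitz density and the difference of the two scores is integrable. Qu and Vemuri \cite{QV} later treated all $Q$ on compact manifolds, for sufficiently smooth targets. For non-compact spaces, and for Lipschitz targets, their results still require $Q$ to have a density. They leave singular measures as future work, and expect this to need more smoothness, an analysis of the decay of the target, and information on the embedding used to build the kernel \cite[after Thm.~3.5]{QV}.

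\subsection*{Contributions and Paper Organization}

Theorem \ref{main} settles this question on connected Lie groups. It proves (\ref{char}) for positive locally Lipschitz targets and possibly singular $Q$, assuming only integrability, and it identifies exactly the sets of left-invariant fields that can be used.

For left-invariant kernels, the integrability assumption includes a first moment of the adjoint representation. Theorem \ref{sharp} shows that this moment is optimal on non-compact simple groups with finite center. Below it, the KSD of a smooth left-invariant universal kernel can vanish between two different smooth positive densities. The Euclidean separation theorem of \cite{BSGM} thus does not carry over verbatim to Lie groups.

Theorem \ref{weak} replaces the smoothness assumption in the weak convergence theorem of \cite{QV} by a necessary and sufficient condition.

\paragraph*{Organization} Section \ref{back} fixes notation and recalls earlier results. Section \ref{results} states the three theorems. Section \ref{examples} applies them to $\SL(N,\R)$ and $\SO(N)$, and Section \ref{concl} concludes. The theorems are proved in the appendix.

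\section{Background}\label{back}

\subsection{Lie groups}

Let $G$ be a connected Lie group with identity $e$ and Lie algebra $\g$. Fix an inner product on $\g$ and the corresponding left-invariant metric, which is complete. Densities refer to a left Haar measure $\mu$, and the modular function is defined by $\mu(Sg)=\Delta(g)\mu(S)$. The adjoint representation satisfies $x\exp(E)x^{-1}=\exp(\Ad_xE)$. We write $Q(f)=\int f\,dQ$, and $Q_n\Rightarrow Q$ for weak convergence.

\paragraph*{Left-invariant fields} Fix $E_1,\dots,E_m\in\g$, not necessarily a basis, and put
\[
D^lf(x)=\tfrac{d}{dt}\big|_{t=0}f(x\exp tE_l),\qquad \delta_l=\tfrac{d}{dt}\big|_{t=0}\Delta(\exp tE_l).
\]
The constant $\delta_l$ is the divergence of $D^l$. Let $G_0$ be the subgroup generated by the one-parameter groups $\exp(\R E_l)$. Then $G_0=G$ exactly when the $E_l$ generate $\g$ as a Lie algebra. A proper $G_0$ can be dense, as an irrational line in a torus shows.

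\subsection{KSD on $\R^d$ and existing generalizations}

A kernel is \emph{$C_0$-universal} if its reproducing kernel Hilbert space $\Hk$ is a dense subspace of $C_0$. On $\R^d$, Barp, Simon-Gabriel, Girolami and Mackey \cite[Thm.~3]{BSGM} proved (\ref{char}) for translation-invariant $C_0$-universal $C^2$ kernels and all $Q$ that integrate the score. Their proof builds on the embedding of Schwartz distributions in \cite{SGS}. The control of weak convergence by KSDs goes back to Gorham and Mackey \cite{GM}. Earlier KSDs on manifolds appear in \cite{BOPG,XM}.

The theorem we improve is \cite[Thm.~4]{QFV}. It allows any $C_0$-universal $C^2$ kernel, uses a full basis of $\g$, and requires locally Lipschitz densities $p,q$ with every $D^l\log(p/q)$ integrable.

The strongest later results on manifolds that we know are in \cite{QV}. They use fields that span each tangent space and kernels restricted from Euclidean space. On a compact $d$-manifold with $p\in C^{r+1}$, $r>d/2$, KSD convergence is equivalent to weak convergence \cite[Thm.~3.4]{QV}. For locally Lipschitz $p$ on a complete manifold, (\ref{char}) holds under integrability conditions when $Q\ll P$ and $dQ/dP\in L^2(P)$ \cite[Thm.~3.5]{QV}.

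\section{KSD on Lie groups}\label{results}

\subsection{Stein's operator and the associated KSD}

Throughout, $P$ has a locally Lipschitz density $p>0$. Positivity cannot simply be dropped, since reweighting the components of a disconnected support leaves the score unchanged.

A \emph{score} is a locally bounded Borel map $s=(s_1,\dots,s_m)$ with $s_l=D^l\log p+\delta_l$ wherever this derivative exists. Its other values are arbitrary. When $G_0=G$, it is enough that the equality holds $\mu$-almost everywhere. The components of the Stein operator of \cite{QFV} are
\[
\A^l_ph=D^lh+s_lh .
\]
Let $k\in C^2(G\times G)$ be a bounded kernel. The map $x\mapsto k_x=k(x,\cdot)$ is $C^1$ into $\Hk$, and $D^lh(x)=\langle h,D^lk_x\rangle$ for $h\in\Hk$ \cite[Lem.~4.34]{SC}. Set
\[
\Phi_l(x)=D^lk_x+s_l(x)k_x,\qquad k_p(x,y)=\sum_l\langle\Phi_l(x),\Phi_l(y)\rangle .
\]
If $\sqrt{k_p(x,x)}$ is $Q$-integrable, the supremum of $Q(\sum_l\A^l_pf_l)$ over the unit ball of $\Hk^m$ has the usual closed form
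\begin{equation}\label{closed}
\ksd^2(P,Q)=\sum_l\Big\|\int\Phi_l\,dQ\Big\|^2=\iint k_p(x,y)\,dQ(x)\,dQ(y).
\end{equation}

\paragraph*{Choice of kernel} Universality alone cannot give (\ref{char}) for singular $Q$. Let $P$ be uniform on a non-trivial compact $G$, and let $\psi:G\to\R^n$ be smooth and injective with $d\psi(e)=0$. The kernel $\exp(-|\psi(x)-\psi(y)|^2)$ is universal, but every $\Phi_l(e)$ is zero. The point mass at $e$ then has zero KSD. We therefore consider three types of kernel.
\begin{itemize}
\item[(R)] $k$ is $C_0$-universal and right-invariant: $k(xg,yg)=k(x,y)$.
\item[(L)] $k$ is $C_0$-universal and left-invariant: $k(gx,gy)=k(x,y)$.
\item[(E)] $k(x,y)=\kappa(\psi(x)-\psi(y))$, where $\psi:G\to\R^n$ is a smooth embedding and $\kappa(z)=\int e^{i\omega\cdot z}d\Lambda(\omega)$ is $C^2$, with $\Lambda$ a finite symmetric measure of full support.
\end{itemize}
Type (E) is the class used in \cite{QV}. It contains the Gaussian and inverse multiquadric kernels on matrix groups. Define the weight
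\[
w(x)=\begin{cases}1+\sqrt{k_p(x,x)}&\text{for types (R) and (E)},\\[2pt]
1+\sqrt{k_p(x,x)}+\sum_l|\Ad_xE_l|&\text{for type (L)}.\end{cases}
\]

\subsection{Characterization}

\begin{theorem}[Characterization]\label{main}
Let $k$ be of type (R), (L) or (E), and suppose $P(w)<\infty$. Then (\ref{char}) holds for every Borel probability measure $Q$ with $Q(w)<\infty$ if and only if $G_0$ is dense in $G$.

When $G_0$ is dense, (\ref{char}) also holds for an arbitrary $C_0$-universal $k$, provided $\sqrt{k_p(x,x)}$ is $P$- and $Q$-integrable and $Q$ has a locally Lipschitz density $q$ with all $D^l\log(p/q)\in L^1(Q)$.
\end{theorem}
\begin{proof} See Appendix \ref{pfmain}. \end{proof}

For types (R) and (E), the condition $Q(w)<\infty$ is just the condition for (\ref{closed}). On a compact group it is automatic for all three types. The second paragraph contains \cite[Thm.~4]{QFV} for positive $p$.

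\subsection{Optimality of the adjoint moment}

Left-invariant kernels are the natural analogue of translation-invariant ones, because their KSD does not change when $P$ and $Q$ are left-translated together. For these kernels (\ref{closed}) needs only $s\in L^1(Q)$. The Euclidean theory thus suggests that the adjoint term in $w$ is superfluous. The next theorem shows that it is needed.

\begin{theorem}[Optimal moment]\label{sharp}
Let $G$ be a connected non-compact simple Lie group with finite center, $K$ a maximal compact subgroup, and $E_1,\dots,E_m$ a basis of $\g$. Let $p>0$ be $C^1$ and left-$K$-invariant, with its continuous score $s$. Let $W:G\to[1,\infty)$ be continuous and $K$-bi-invariant, with $|s|/W$ bounded and $P(W)<\infty$. The following are equivalent.
\begin{enumerate}
\item For every kernel of type (L), (\ref{char}) holds for all $Q$ with $Q(W)<\infty$.
\item $\sup_{x\in G}\|\Ad_x\|/W(x)<\infty$.
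\end{enumerate}
If 2) fails, there are a $C^\infty$ kernel of type (L) and a probability measure $Q\ne P$ with a positive $C^\infty$ density such that $Q(W)<\infty$ and $\ksd(P,Q)=0$.
\end{theorem}
\begin{proof} See Appendix \ref{pfsharp}. \end{proof}

For example, if $s$ is bounded and $P$ integrates $\|\Ad_x\|$, then even the moment $\|\Ad_x\|/\log(2+\|\Ad_x\|)$ does not suffice. The theorem also shows that the integrability of $D^l\log(p/q)$ cannot be deleted from \cite[Thm.~4]{QFV}, even for smooth densities and smooth invariant kernels.

\subsection{Weak convergence}

Call a sequence $(Q_n)$ \emph{$w$-tight} if for each $\varepsilon>0$ there is a compact set $C$ with $\sup_n\int_{G\setminus C}w\,dQ_n<\varepsilon$. On a compact group every sequence is $w$-tight.

\begin{theorem}[Weak convergence]\label{weak}
Let $k$ be of type (R), (L) or (E), and suppose $P(w)<\infty$ and $G_0=G$. Then
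\[
\ksd(P,Q_n)\to0\iff Q_n\Rightarrow P
\]
holds for all $w$-tight sequences if and only if $s$ is continuous at $\mu$-almost every point.
\end{theorem}
\begin{proof} See Appendix \ref{pfweak}. \end{proof}

The proof shows that the implication from right to left fails whenever the condition on $s$ fails. The other implication can fail too.

\begin{example}
On $\R/2\pi\mathbb{Z}$, take a Borel set $B$ of measure $\pi$ such that $B$ and $B^c$ both meet every arc in positive measure. Let $\log p$ be a primitive of $1_B-1_{B^c}$. In each of $n$ equal arcs, put mass $1/(2n)$ at a point where $s=1$ and at a point where $s=-1$. The resulting $Q_n$ converge to the uniform law, and $sQ_n\to0$ weakly. Hence $\ksd(P,Q_n)\to0$, although $P$ is not uniform.
\end{example}

\section{KSD on $\SL(N,\R)$ and minimum KSD estimation on $\SO(N)$}\label{examples}

\subsection{A threshold on $\SL(N,\R)$}

\begin{corollary}
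Let $N\ge2$, $\beta>0$ and $p(X)\propto\exp(-\|X\|_F^\beta)$ on $\SL(N,\R)$, and use a full basis of $\g$. Consider all $Q$ that integrate $\sqrt{k_p(X,X)}$. Every kernel of type (R) or (E) whose weight $w$ is $P$-integrable satisfies (\ref{char}) on this class. Every kernel of type (L) does so if and only if $\beta\ge N$.
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{main}. Let $t_1\ge\dots\ge t_N$ be the singular values of $X$. Their product is $1$, so $t_N\le1$. The score in the direction $E$ is $-\beta\|X\|_F^{\beta-2}\tr(X^\top XE)$. The traceless part of $X^\top X$ has norm at least $(t_1^2-t_N^2)/\sqrt2$. Hence $1+|s|$ is comparable to $W(X)=\|X\|_F^\beta$, and for type (L) so is $1+\sqrt{k_p(X,X)}$.

Norm balls have polynomial Haar volume, so $P(W)<\infty$. Finally, $\|\Ad_X\|=t_1/t_N\le t_1^N$, with equality for $X=\mathrm{diag}(t,\dots,t,t^{1-N})$, $t\ge1$. Apply Theorem \ref{sharp} with $K=\SO(N)$.
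\end{proof}

Thus the matrix Gaussian ($\beta=2$) is characterized by every left-invariant universal kernel on $\SL(2,\R)$, but not by every such kernel on $\SL(3,\R)$.

\subsection{The Riemannian normal family on $\SO(N)$}

Take $k(X,Y)=\exp(\tau\tr(X^\top Y))$ with $\tau>0$, as in \cite{QFV}. This kernel is of all three types. Let the $E_l$ generate $\mathfrak{so}(N)$. A real semisimple Lie algebra is generated by two elements \cite{Kur}, so for $N\ge3$ two fields suffice in place of $N(N-1)/2$.

The Riemannian normal law $P_\theta$, with $\theta=(M,\varsigma)\in\SO(N)\times(0,\infty)$, has density proportional to $\exp(-\varsigma\,d(M,X)^2/2)$. Its score is $\varsigma\,\zeta(M^{-1}X)$, where $\zeta$ is bounded and is continuous off the closed null set $\{\det(I+X)=0\}$. This density is not $C^1$, so \cite[Thm.~3.4]{QV} does not apply, whereas Theorem \ref{weak} does.

Consistency of the minimum KSD estimator for this family is stated in \cite{QFV}. It is derived there from a theorem that assumes a jointly continuous Stein kernel, an assumption that fails at the cut locus. The next result avoids that assumption and allows dependent data.

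\begin{corollary}
Suppose $Q_n\Rightarrow P_{\theta_0}$, as holds almost surely for the empirical measures of a stationary ergodic sample with marginal $P_{\theta_0}$. If $\ksd(P_{\theta_n},Q_n)\le\inf_\theta\ksd(P_\theta,Q_n)+o(1)$, then $\theta_n\to\theta_0$.
\end{corollary}
\begin{proof}
Theorem \ref{weak} gives $\ksd(P_{\theta_0},Q_n)\to0$, hence $\ksd(P_{\theta_n},Q_n)\to0$. From any subsequence extract a further one with $M_n\to M$. The left translates $Q_n'$ of $Q_n$ by $M_n^{-1}$ converge to $Q'=P_{(M^{-1}M_0,\varsigma_0)}$. By left invariance,
\[
\ksd(P_{\theta_n},Q_n)=\|a_n+\varsigma_nb_n\|,\qquad a_n=\Big(\int D^lk_X\,dQ_n'\Big)_l,\quad b_n=\Big(\int\zeta_l(X)k_X\,dQ_n'\Big)_l .
\]
Since $\zeta$ is $Q'$-almost everywhere continuous, $a_n$ and $b_n$ converge to the corresponding integrals $a,b$ under $Q'$, as in Lemma \ref{limits} below. Universality gives $b\neq0$. So $\varsigma_n$ is bounded, and any limit point $\varsigma\ge0$ satisfies $a+\varsigma b=0$. By Theorem \ref{main}, $P_{(I,\varsigma)}=Q'$. As $Q'$ is not uniform, $\varsigma>0$. Comparing modes gives $M=M_0$, and then $\varsigma=\varsigma_0$.
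\end{proof}

\section{Conclusions}\label{concl}

For invariant and Euclidean kernels, the KSD on a connected Lie group characterizes a positive locally Lipschitz target with no regularity assumption on the other measure. We found exact conditions on the set of fields, on the score for weak convergence, and, on simple groups, on the moment needed for left-invariant kernels. The failing kernel in Theorem \ref{sharp} is specially constructed, and particular left-invariant kernels may need less. We have not determined the optimal moment on non-simple groups such as $\mathrm{SE}(3)$.

\appendices

\section{Proof of Theorem \ref{main}}\label{pfmain}

For all three types $k(x,x)$ is a positive constant, so $\langle k_x,D^lk_x\rangle=0$ and
\[
k_p(x,x)=k(e,e)|s(x)|^2+\sum_l\|D^lk_x\|^2 .
\]
Thus $w$ is comparable to $w_0+|s|$, where $w_0$ is the continuous function $1+\sum_l\|D^lk_x\|$, with $\sum_l|\Ad_xE_l|$ added for type (L).

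We use Stein's identity in the following form:
\begin{equation}\label{stein}
P(\A^l_ph)=0\quad\text{for every bounded $h\in C^1(G)$ with }\A^l_ph\in L^1(P).
\end{equation}
Indeed, differentiating $\int F(xg)\,d\mu(x)=\Delta(g)^{-1}\int F\,d\mu$ gives $\int(D^lF+\delta_lF)\,d\mu=0$ for compactly supported Lipschitz $F$. By completeness there are cutoffs $\chi_n\in C_c^\infty(G)$ with $0\le\chi_n\le1$, $\chi_n\to1$ pointwise and $\|D^l\chi_n\|_\infty\to0$. Take $F=p\chi_nh$ and let $n\to\infty$.

The proof passes through the equation
\begin{equation}\label{weq}
\int(D^lf+\sigma_lf)\,dQ=0\qquad\text{for all }f\in C_c^\infty(G).
\end{equation}
We allow $\sigma_l\ne s_l$ for later use. The first lemma adapts the Euclidean arguments of \cite{SGS,BSGM}.

\begin{lemma}\label{kernel}
Let $k$ be of type (R), (L) or (E), and fix $l$. Suppose $Q(w_0+|\sigma_l|)<\infty$ and $\int(D^lk_x+\sigma_l(x)k_x)\,dQ(x)=0$. Then (\ref{weq}) holds.
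\end{lemma}
\begin{proof}
Write $T(f)=\int(D^lf+\sigma_lf)\,dQ$. By hypothesis $T$ vanishes on $\Hk$.

\emph{Types (R) and (L).} Let $\rho\in C_c^\infty(G)$ and let $\mu'$ be a right Haar measure. For $f\in C_0(G)$ define, respectively,
\[
S_\rho f(x)=\int f(xg)\rho(g)\,d\mu(g),\qquad S_\rho f(x)=\int f(gx)\rho(g)\,d\mu'(g).
\]
The translations involved form a strongly continuous group of isometries of $\Hk$, so $S_\rho\Hk\subset\Hk$. A change of variables shows that $S_\rho f(x\exp tE_l)$ equals, respectively,
\[
\int f(xg)\,\rho(\exp(-tE_l)g)\,d\mu(g),\qquad \int f(gx)\,\rho(g\exp(-t\Ad_xE_l))\,d\mu'(g).
\]
Hence $|D^lS_\rho f(x)|$ is at most $C_\rho\|f\|_\infty$ for type (R), and at most $C_\rho|\Ad_xE_l|\,\|f\|_\infty$ for type (L). In both cases $T\circ S_\rho$ is a bounded functional on $C_0(G)$. It vanishes on the dense subspace $\Hk$, so it is zero.

Now let $f\in C_c^\infty(G)$ and let $\rho$ run through an approximate identity. Then $S_\rho f\to f$ in $C^1$, with supports in a fixed compact set. So $T(f)=0$.

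\emph{Type (E).} Since $\kappa\in C^2$, the measure $\Lambda$ has a second moment, and $x\mapsto e^{i\omega\cdot\psi(x)}\in L^2(\Lambda)$ is a $C^1$ feature map for $k$. Full support gives
\[
\|D^lk_x\|^2=\int(\omega\cdot D^l\psi(x))^2d\Lambda(\omega)\ge c\,|D^l\psi(x)|^2
\]
for some $c>0$. So $D^l\psi\in L^1(Q)$, and the function
\[
F(\omega)=\int\big(i\omega\cdot D^l\psi(x)+\sigma_l(x)\big)e^{i\omega\cdot\psi(x)}\,dQ(x)
\]
is continuous. The hypothesis says $\int|F|^2d\Lambda=0$, so $F\equiv0$. Fourier inversion and Fubini's theorem give $T(g\circ\psi)=0$ for $g\in C_c^\infty(\R^n)$. Because $\psi$ is an embedding, every $f\in C_c^\infty(G)$ has this form.
\end{proof}

The next lemma starts from the classical link between logarithmic derivatives and quasi-invariance; see \cite{Bog}.

\begin{lemma}\label{flow}
Let $\sigma$ be locally bounded and Borel, and let the probability measure $Q$ satisfy (\ref{weq}) for all $l$.
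\begin{enumerate}
\item Right translations by $G_0$ preserve the $Q$-null sets. If $G_0=G$, then $Q\ll\mu$.
\item If $G_0$ is dense and $\sigma=s$ holds $Q$-almost everywhere, then $Q=P$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Fix $l$ and put $\varphi_t(x)=x\exp tE_l$. Applying (\ref{weq}) to $f\circ\varphi_r$ and integrating in $r$ gives
\begin{equation}\label{duh}
\int f\circ\varphi_t\,dQ-\int f\,dQ=-\int_0^t\!\!\int(f\circ\varphi_r)\,\sigma_l\,dQ\,dr .
\end{equation}
Both sides integrate $f$ against locally finite measures. So (\ref{duh}) holds for all bounded Borel $f$ of compact support.

For a relatively compact Borel set $B$, put $\eta(t)=Q(\varphi_t^{-1}B)$. On a bounded time interval, (\ref{duh}) gives $\eta(t)\le\eta(0)+C|\int_0^t\eta(r)\,dr|$. By Gronwall's inequality, $\eta(0)=0$ implies $\eta\equiv0$. This proves the invariance of null sets.

If $\mu(B)=0$, then $\int Q(Bg^{-1})\,d\mu(g)=\int\mu(x^{-1}B)\,dQ(x)=0$. So some right translate of $B$ is $Q$-null. When $G_0=G$, it follows that $Q(B)=0$.

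2) Let $B_l$ be the Borel set where $D^lp$ does not exist. For every $x$, the function $t\mapsto p(\varphi_tx)$ is locally Lipschitz, so $\varphi_tx\notin B_l$ for almost all $t$. By Fubini's theorem $Q(\varphi_t^{-1}B_l)=0$ for some $t$, and by 1), $Q(B_l)=0$. Hence $\sigma_l=D^l\log p+\delta_l$ holds $Q$-almost everywhere. If $G_0=G$ and $s$ is only an almost everywhere version, the same follows from $Q\ll\mu$.

For $f\in C_c^\infty(G)$, apply (\ref{duh}) to the Lipschitz function $f/p$, divide by $t$, and let $t\to0$. Dominated convergence gives $\int(D^l(f/p)+s_lf/p)\,dQ=0$. With $\nu=p^{-1}Q$, this reads
\[
\int(D^lf+\delta_lf)\,d\nu=0 .
\]
Replacing $f$ by $f\circ\varphi_t$ and solving the resulting differential equation in $t$, we obtain
\begin{equation}\label{rel}
\int f(xg)\,d\nu(x)=\Delta(g)^{-1}\int f\,d\nu\qquad\text{for all }f\in C_c^\infty(G)
\end{equation}
when $g=\exp tE_l$. The elements $g$ that satisfy (\ref{rel}) form a closed subgroup containing $G_0$, which must be $G$. Thus $\Delta^{-1}\nu$ is a right Haar measure, as is $\Delta^{-1}\mu$. By uniqueness $\nu$ is a multiple of $\mu$, and so $Q=P$.
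\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Identity (\ref{stein}) gives $\ksd(P,P)=0$. If $G_0$ is dense, $Q(w)<\infty$ and $\ksd(P,Q)=0$, then Lemmas \ref{kernel} and \ref{flow} with $\sigma=s$ give $Q=P$.

If $G_0$ is not dense, take a non-constant smooth function from the manifold $G/\overline{G_0}$ to $[1,2]$, and let $\phi$ be its pullback to $G$. Then $D^l\phi=0$, so $\phi\,\A^l_ph=\A^l_p(\phi h)$. The measure $Q=\phi P/P(\phi)$ differs from $P$ and integrates $w$. By (\ref{stein}), $\ksd(P,Q)=0$.

For the last assertion, $\tau_l=(qD^l\log p-D^lq)\mu$ is a finite signed measure, because $D^lq=0$ almost everywhere on $\{q=0\}$. Integration by parts gives $Q(\A^l_pf)=\int f\,d\tau_l$ for $f\in C_c^1(G)$. The cutoffs $\chi_n$ extend this to $f\in\Hk$. If the KSD vanishes, universality gives $\tau_l=0$. So (\ref{weq}) holds with $\sigma=s$, and Lemma \ref{flow} applies.
\end{proof}

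\section{Proof of Theorem \ref{sharp}}\label{pfsharp}

If 2) holds, then $w\le CW$ for each kernel of type (L), and 1) follows from Theorem \ref{main}. From now on assume that $\|\Ad_x\|/W(x)$ is unbounded.

For left-$K$-invariant $Q$, the Stein equations impose only finitely many linear conditions on the vectors of an irreducible representation. We choose $Q$ so that all non-trivial combinations of these conditions are unbounded functionals. Their solutions are then dense, and we build a universal kernel from them.

\paragraph*{Standard facts} We use the Cartan decomposition $\g=\mathfrak k\oplus\mathfrak p$, the restricted root spaces $\g_\alpha$, and the decompositions $G=KAN=K\overline{A^+}K$ \cite{Kna}. The group $K$ is connected. We give $\g$ the Cartan inner product, for which $\Ad(K)$ is orthogonal and $\Ad(A)$ is symmetric. This choice does not affect condition 2).

Let $\pi$ be a non-trivial irreducible unitary representation of $G$. We need two facts about it.
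\begin{itemize}
\item Its matrix coefficients $\langle\pi(x)v,v'\rangle$ vanish at infinity. This is the Howe--Moore theorem \cite{HM}.
\item Its space of $K$-fixed vectors has dimension at most one, since $(G,K)$ is a Gelfand pair \cite[Ch.~IV]{Hel}.
\end{itemize}
Call $\pi$ \emph{spherical} if it has a $K$-fixed unit vector $\xi$. This vector is smooth, since smooth vectors are dense and averaging over $K$ preserves them.

There is a countable family $\mathcal R$ of non-trivial irreducible unitary representations such that every finite signed measure $\tau$ satisfies
\begin{equation}\label{sep}
\pi(\tau):=\int\pi(x)\,d\tau(x)=0\ \text{ for all }\pi\in\mathcal R\quad\Longrightarrow\quad\tau=0 .
\end{equation}
To see this, note that the separable algebra $C^*(G)\supset L^1(G)$ has a countable faithful family of irreducible representations \cite{Dix}. Let $\mathcal R$ consist of its non-trivial members. If they annihilate $\tau$, then all members annihilate $(\tau_g-\tau)*f$, where $\tau_g$ is a right translate of $\tau$ and $f\in C_c(G)$. So $\tau$ is right-invariant. It is also finite and $G$ is non-compact, so $\tau=0$.

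Applying (\ref{sep}) to the Haar measure of $K$ shows that some $\pi\in\mathcal R$ is spherical.

For spherical $\pi$, a finite measure $\gamma$ and $E\in\g_{\mathbb C}$, define a functional on smooth vectors and a number in $[0,\infty]$ by
\[
\ell_{\gamma,E}(v)=\int\langle\pi(x)\,d\pi(E)v,\xi\rangle\,d\gamma(x),\qquad \mathcal N_\pi(\gamma)=\inf_{|E|=1}\|\ell_{\gamma,E}\| .
\]
Here $\|\ell\|$ is the supremum of $|\ell(v)|$ over smooth $v$ with $\|v\|\le1$. If $\gamma$ has compact support, moving the operators to the other side of the inner product gives
\begin{equation}\label{norm}
\|\ell_{\gamma,\bar E}\|=\Big\|\int\pi(x)^{-1}d\pi(\Ad_xE)\,\xi\,d\gamma(x)\Big\| .
\end{equation}
The integrand is norm-continuous in $(x,E)$.

\begin{lemma}\label{bumps}
For each spherical $\pi\in\mathcal R$ there are non-negative $b_n\in C_c^\infty(G)$, with supports leaving every compact set, such that $\int b_nW\,d\mu\to0$ and $\mathcal N_\pi(b_n\mu)\to\infty$.
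\end{lemma}
\begin{proof}
\emph{1. A limiting operator.} By bi-invariance there are $a_n\in\overline{A^+}$ with $L_n/W(a_n)\to\infty$, where $L_n=\|\Ad_{a_n}\|$. In particular $L_n\to\infty$. Along a subsequence,
\[
L_n^{-1}\Ad_{a_n}\to\Pi,\qquad L_n^{-1}\Ad_{a_n^{-1}}\to\Pi',
\]
and both limits are symmetric of norm one. The operator $\Pi$ acts on $\g_\alpha$ by $c_\alpha=\lim e^{\alpha(\log a_n)}/L_n$. This number is zero unless $\alpha$ is positive, and $c_{\alpha+\alpha'}\ge c_\alpha$ whenever $\alpha'$ is a positive root and $\alpha+\alpha'$ is a root. Hence the range $V$ of $\Pi$ is a non-zero $\Ad(AN)$-invariant subspace of $\mathfrak n$.

Since $G=KAN$, the span of $\Ad(K)V$ equals the span of $\Ad(G)V$. It is a non-zero ideal, hence all of $\g$. Taking orthogonal complements,
\begin{equation}\label{inj}
\bigcap_{u\in K}\ker(\Pi\Ad_u)=\{0\}.
\end{equation}

\emph{2. A choice of rotations.} By (\ref{inj}), for some $r$ the tuples $(u_1,\dots,u_r)\in K^r$ with $\bigcap_i\ker(\Pi\Ad_{u_i})=\{0\}$ form a non-empty open set. By (\ref{inj}) again, the real analytic map $u\mapsto\Pi\Ad_u\Pi'$ is not identically zero on the connected group $K$. So its zero set is Haar-null. We can therefore choose such a tuple with $\Pi\Ad_{u_ju_i^{-1}}\Pi'\ne0$ for all $i\ne j$.

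Put $y_{n,i}=a_nu_i$. For $i\neq j$, the operators $L_n^{-2}\Ad(y_{n,j}y_{n,i}^{-1})$ have a non-zero limit. Hence $y_{n,j}y_{n,i}^{-1}$ leaves every compact set.

\emph{3. The map $Y\mapsto d\pi(Y)\xi$ is injective on $V_{\mathbb C}$.} Let $0\ne Y\in V_{\mathbb C}$. Since $\mathfrak n\cap\mathfrak k=\{0\}$, its component $X+iX'$ in $\mathfrak p_{\mathbb C}$ is non-zero. The algebra $\mathfrak k$ annihilates $\xi$ and contains $[X,X']$. The cross term in $\|d\pi(X+iX')\xi\|^2$ is a multiple of $\langle d\pi([X,X'])\xi,\xi\rangle=0$. Therefore
\[
\|d\pi(Y)\xi\|^2=\|d\pi(X)\xi\|^2+\|d\pi(X')\xi\|^2 .
\]
No non-zero $Z\in\mathfrak p$ annihilates $\xi$. Otherwise the unbounded subgroup $\exp(\R Z)$ would fix $\xi$, contradicting the Howe--Moore theorem. So $d\pi(Y)\xi\ne0$.

\emph{4. The lower bound.} Put $z_i(E)=d\pi(\Pi\Ad_{u_i}E)\xi$. By steps 2 and 3, there is $c>0$ with $\sum_i\|z_i(E)\|^2\ge c^2$ for all unit $E\in\g_{\mathbb C}$. Let $\gamma_n$ be the sum of the unit point masses at $y_{n,1},\dots,y_{n,r}$. By (\ref{norm}), uniformly over unit $E$,
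\[
L_n^{-2}\|\ell_{\gamma_n,\bar E}\|^2=\Big\|\sum_i\pi(y_{n,i})^{-1}z_i(E)\Big\|^2+o(1)=\sum_i\|z_i(E)\|^2+o(1).
\]
Here the cross terms $\langle\pi(y_{n,j}y_{n,i}^{-1})z_i(E),z_j(E)\rangle$ tend to zero by step 2 and the Howe--Moore theorem. The convergence is uniform because the $z_i(E)$ lie in a bounded subset of a finite-dimensional space.

Thus $\mathcal N_\pi(\gamma_n)\ge cL_n/2$ for large $n$, while $\int W\,d\gamma_n=rW(a_n)$. Replace each point mass by a smooth probability density supported close to it, within distance one. By continuity of the integrand in (\ref{norm}), we can arrange that their sum $\tilde b_n$ satisfies
\[
\mathcal N_\pi(\tilde b_n\mu)\ge cL_n/4,\qquad \int\tilde b_nW\,d\mu\le2rW(a_n).
\]
The functions $b_n=(L_nW(a_n))^{-1/2}\tilde b_n$ have the required properties.
\end{proof}

\begin{lemma}\label{baire}
There is a probability measure $Q$ with a positive, smooth, left-$K$-invariant density such that $Q(W)<\infty$ and $\mathcal N_\pi(Q)=\infty$ for every spherical $\pi\in\mathcal R$.
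\end{lemma}
\begin{proof}
Let $\mathcal X$ be the set of non-negative $q\in C^\infty(G)$ with $\int qW\,d\mu<\infty$. Give it the topology of convergence in both $C^\infty_{\rm loc}$ and $L^1(W\mu)$. It is a closed subset of a Fr\'echet space, so Baire's theorem applies. Its compactly supported elements are dense.

Fix a spherical $\pi\in\mathcal R$ and an integer $M$, and let $\mathcal F=\{q\in\mathcal X:\mathcal N_\pi(q\mu)\le M\}$. For each smooth $v$, the number $\ell_{q\mu,E}(v)$ is continuous in $(q,E)$. So $\|\ell_{q\mu,E}\|$ is lower semicontinuous in $(q,E)$. The unit sphere of $\g_{\mathbb C}$ is compact, and therefore $\mathcal F$ is closed.

If $q_0\in\mathcal X$ has compact support, then $C=\sup_{|E|=1}\|\ell_{q_0\mu,E}\|$ is finite by (\ref{norm}). With $b_n$ from Lemma \ref{bumps}, we have $q_0+b_n\to q_0$ in $\mathcal X$ and
\[
\mathcal N_\pi((q_0+b_n)\mu)\ge\mathcal N_\pi(b_n\mu)-C\to\infty .
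\]
So $\mathcal F$ has empty interior.

Positivity on a given compact set is also an open and dense condition. By Baire's theorem, some $q\in\mathcal X$ is positive everywhere and has $\mathcal N_\pi(q\mu)=\infty$ for all spherical $\pi\in\mathcal R$. Replace $q(x)$ by $\int_Kq(ux)\,du$. This changes neither $\int qW\,d\mu$ nor the functionals $\ell_{q\mu,E}$, because $W$ and $\xi$ are $K$-invariant. Finally, normalize.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Take $Q$ from Lemma \ref{baire}. Let $s_E$ be the score in the direction $E$, extended complex-linearly to $\g_{\mathbb C}$. For $\pi\in\mathcal R$ and smooth $v$, put
\[
B^\pi_Ev=\int\pi(x)\big(d\pi(E)v+s_E(x)v\big)\,dQ(x).
\]
Let $Z_\pi$ be the space of smooth $v$ with $B^\pi_{E_l}v=0$ for all $l$.

\emph{1. Each $Z_\pi$ is dense.} Both $Q$ and $s_E$ are left-$K$-invariant, so $B^\pi_Ev$ is $K$-fixed. If $\pi$ is not spherical, $Z_\pi$ therefore contains all smooth vectors.

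If $\pi$ is spherical, then $B^\pi_Ev=\lambda_E(v)\xi$ for a linear functional $\lambda_E$. The difference $\lambda_E-\ell_{Q,E}$ has norm at most $Q(|s_E|)<\infty$. So $\lambda_E$ is unbounded for every non-zero $E\in\g_{\mathbb C}$.

Suppose $v'\perp Z_\pi$. On smooth vectors, $\langle\cdot,v'\rangle$ vanishes on the common kernel of $\lambda_{E_1},\dots,\lambda_{E_m}$. By linear algebra it equals $\lambda_E$ for some $E\in\g_{\mathbb C}$. It is bounded, so $E=0$ and $v'=0$.

\emph{2. The kernel.} Choose a countable dense subset of each $Z_\pi$, and list the resulting pairs as $(\pi_j,v_j)$, $j\ge1$. Choose $c_j>0$ so small that $c_j\|d\pi_j(U)v_j\|\le2^{-j}$ for all monomials $U$ of degree at most $j$ in $E_1,\dots,E_m$. Then
\[
\Psi(x)=\big(c_j\pi_j(x)v_j\big)_{j\ge1}
\]
is a smooth map into the Hilbert direct sum. The kernel $k(x,y)=\mathrm{Re}\langle\Psi(x),\Psi(y)\rangle$ is smooth, bounded and left-invariant.

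By the Howe--Moore theorem each $k_x$ vanishes at infinity, so $\Hk\subset C_0(G)$. If a finite signed measure $\tau$ annihilates $\Hk$, then
\[
0=\iint k\,d\tau\,d\tau=\sum_jc_j^2\|\pi_j(\tau)v_j\|^2 .
\]
By step 1, $\pi(\tau)=0$ for all $\pi\in\mathcal R$, so $\tau=0$ by (\ref{sep}). The Hahn--Banach theorem shows that $k$ is $C_0$-universal.

\emph{3. The discrepancy.} We have $\sqrt{k_p(x,x)}\le CW(x)$, so (\ref{closed}) applies and gives
\[
\ksd^2(P,Q)=\sum_l\Big\|\int(D^l\Psi+s_l\Psi)\,dQ\Big\|^2=\sum_l\sum_jc_j^2\|B^{\pi_j}_{E_l}v_j\|^2=0 .
\]
It remains to show $Q\ne P$. Take a spherical $\pi\in\mathcal R$ and a smooth $v$ with $\lambda_{E_1}(v)\ne0$. Put $h(x)=\langle\pi(x)v,\xi\rangle$. Then $Q(\A^1_ph)=\lambda_{E_1}(v)\neq0$. On the other hand, (\ref{stein}) applied to the real and imaginary parts of $h$ gives $P(\A^1_ph)=0$.
\end{proof}

\section{Proof of Theorem \ref{weak}}\label{pfweak}

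Let $\underline s_l\le s_l\le\overline s_l$ be the lower and upper semicontinuous envelopes of $s_l$. They are locally bounded, and they agree exactly at the continuity points of $s_l$.

\begin{lemma}\label{limits}
Let $(Q_n)$ be $w$-tight with $Q_n\Rightarrow Q$. There are Borel functions $\sigma_l$ with $\underline s_l\le\sigma_l\le\overline s_l$ and $Q(w_0+|\sigma|)<\infty$ such that, along a subsequence,
\[
\int\Phi_l\,dQ_n\to\int(D^lk_x+\sigma_l(x)k_x)\,dQ(x)\quad\text{in }\Hk,\qquad l=1,\dots,m .
\]
\end{lemma}
\begin{proof}
Since $w$ is locally bounded, $\sup_nQ_n(w)<\infty$. Continuity of $w_0$ then gives $Q(w_0)<\infty$. The signed measures $s_lQ_n$ are tight and bounded in total variation. Along a subsequence they converge weakly to finite signed measures $\nu_l$. For $0\le f\in C_c(G)$, the portmanteau theorem gives
\[
\int f\underline s_l\,dQ\le\int f\,d\nu_l\le\int f\overline s_l\,dQ .
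\]
So $\nu_l=\sigma_lQ$ with $\sigma_l$ as stated.

For $\chi\in C_c(G)$, the maps $\chi(x)D^lk_x$ and $\chi(x)k_x$ are continuous with compact support. They are thus uniform limits of finite sums $\sum_if_i(x)h_i$, with $f_i\in C_c(G)$ and $h_i\in\Hk$. Hence their integrals against $Q_n$ and $s_lQ_n$, respectively, converge in norm. If $0\le\chi\le1$ and $\chi=1$ on a large compact set, the remaining terms are uniformly small, by $w$-tightness and by $Q(w_0+|\sigma|)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weak}]
\emph{Sufficiency.} Suppose $s$ is continuous $\mu$-almost everywhere, and let $(Q_n)$ be $w$-tight. Any $\sigma$ given by Lemma \ref{limits} then equals $s$ $\mu$-almost everywhere.

If $Q_n\Rightarrow P$, the lemma shows that every subsequence has a further subsequence along which $\ksd(P,Q_n)\to\ksd(P,P)=0$. So the whole sequence tends to zero.

Conversely, let $\ksd(P,Q_n)\to0$. The sequence is tight, so it suffices to show that every subsequential limit $Q$ is $P$. By Lemmas \ref{limits} and \ref{kernel}, $Q$ satisfies (\ref{weq}) with such a $\sigma$, which is locally bounded. Part 1) of Lemma \ref{flow} gives $Q\ll\mu$. Hence $\sigma=s$ holds $Q$-almost everywhere, and part 2) gives $Q=P$.

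\emph{Necessity.} Suppose some $s_l$ is discontinuous on a set of positive measure. Then one of the sets $\{\overline s_l>s_l\}$ and $\{\underline s_l<s_l\}$ has positive measure. The two cases are symmetric, so choose a compact $C$ with $P(C\cap\{\overline s_l>s_l\})>0$.

Partition $C$ into finitely many non-empty Borel cells of diameter at most $1/n$. For each cell $B$, choose a point $x_B$ within distance $1/n$ of $B$ with $s_l(x_B)\ge\sup_B\overline s_l-1/n$. Let $T_n$ map each cell $B$ to $x_B$ and fix every point outside $C$. Then $T_nx\to x$, and by upper semicontinuity
\[
s_l(T_nx)\to\sigma_l(x):=\begin{cases}\overline s_l(x),&x\in C,\\ s_l(x),&x\notin C.\end{cases}
\]
The images $Q_n$ of $P$ under $T_n$ are $w$-tight and converge weakly to $P$. By dominated convergence,
\[
\int\Phi_l\,dQ_n\to\int(D^lk_x+\sigma_l(x)k_x)\,dP(x).
\]
If this limit were zero, Lemma \ref{kernel} and (\ref{stein}) would give $\int f(\sigma_l-s_l)\,dP=0$ for all $f\in C_c^\infty(G)$. That contradicts the choice of $C$. So $\ksd(P,Q_n)$ does not tend to zero.
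\end{proof}

\end{document}
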